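# Stepsize Rigidity of a Relaxed Self-Adaptive Projection Algorithm for the Multiple-Sets Split Equality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed self-adaptive projection algorithm of Che and Chen moves both unknowns of the multiple-sets split equality problem with one stepsize, although its fixed point system has two independent parameters. We ask, in finite dimensions, whether two stepsizes can be chosen separately. Suppose that the kernels of the two operators and the intersection of their ranges have dimension at least six, and that the stepsizes are continuous positive functions of the current aggregated residuals. We prove that their ratio must be constant, since otherwise the iterates tend to infinity on some strictly feasible problem. Consequently, no such rule in which each side uses only its own current residuals, without further knowledge of its operator, converges on all consistent problems. One stored number on each side removes this obstruction. We also characterize, in every finite dimension, the operator pairs for which small constant stepsizes tolerate all sufficiently small independent fluctuations. Two exact examples illustrate the divergence.

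## 1. Introduction

Let $H_1,H_2,H_3$ be finite-dimensional real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be linear. Given closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$, the multiple-sets split equality problem (MSSEP) asks for

$$x\in C=\bigcap_{i=1}^t C_i,\qquad y\in Q=\bigcap_{j=1}^r Q_j,\qquad Ax=By. \tag{1}$$

The case $B=I$ is the multiple-sets split feasibility problem of Censor et al. [1]. The case $t=r=1$ is due to Moudafi [2]. It models two agents with private constraints who interact only through $Ax-By$; compare [3].

Following Fukushima [4], Moudafi [5] replaced $C$ and $Q$ by half-spaces $C_k$ and $Q_k$. Written with two stepsizes, his relaxed alternating scheme is

$$\begin{cases}x_{k+1}=P_{C_k}\big(x_k-\lambda_kA^T(Ax_k-By_k)\big),\\ y_{k+1}=P_{Q_k}\big(y_k+\mu_kB^T(Ax_{k+1}-By_k)\big).\end{cases} \tag{2}$$

Dang et al. [6] treated multiple sets. These methods need bounds on $\|A\|$ and $\|B\|$. López et al. [7] and Dong et al. [8] avoided such bounds, for split feasibility and split equality, respectively, by using stepsizes of Polyak type [9].

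Che and Chen [10] combined these ideas. They form a proximity function from half-space relaxations of all the sets. If $p_k$ is its current value and $g_k,h_k$ are its partial gradients, they move both variables with the stepsize

$$\lambda_k=\mu_k=\frac{4\sigma_kp_k}{\|g_k\|^2+\|h_k\|^2},\qquad 0<\sigma_k<1. \tag{3}$$

Formula (3) makes the agents pool their residuals and share one stepsize at every iteration. The fixed point system in [10, Lemma 4], however, holds for two unrelated parameters. It is therefore natural to ask whether each agent can adapt a stepsize of its own. We obtain three answers.

1. Under the dimension condition (14), every continuous rule based on the current residual data (6) must keep $\lambda_k/\mu_k$ constant (Theorem 9). This holds however small the steps are, and even if the rule knows $A$ and $B$. Among continuous rules of Polyak size, it singles out (3), up to a fixed reweighting of the two spaces (Corollary 10).
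2. In sufficiently large dimensions, no continuous rule based on these data is at once local, memoryless, free of operator information, and always convergent (Corollary 11). One stored number per agent suffices for convergence (Theorem 7).
3. Small constant stepsizes tolerate all sufficiently small independent fluctuations exactly when $A^TA$ and $B^TB$ act as scalars on the solutions of $Ax=By$ (Theorem 12). For every other pair, an arbitrarily small fluctuation of period two causes divergence on a suitable problem, from an open set of starting points.

The closest positive result is the variable metric theory of Combettes and Vũ [11], which allows summable changes of the metric. Theorem 7 is an application of their argument, included for comparison. The closest negative result known to us is that of Reddi et al. [12], who showed in online and stochastic optimization that the fluctuating stepsizes of Adam can prevent convergence, and repaired this by making them monotone. Our negative results concern deterministic consistent problems, and cover a whole class of rules and all operator pairs.

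Counterexamples built by convex interpolation appear in Bolte and Pauwels [13], and orbits of period two for the Polyak stepsize appear in He et al. [14]. The backward weights in Theorem 12 adapt a device from consensus theory; see Nedić and Liu [15].

Section 2 collects notation and basic facts. Section 3 states the algorithm with two stepsizes and proves the results. Section 4 gives two examples.

## 2. Preliminaries

Put $G(x,y)=Ax-By$ and $W=\operatorname{ran}A\cap\operatorname{ran}B$. Replacing $H_3$ by the range of $G$, we assume that $G$ is onto. A superscript $\dagger$ denotes the Moore–Penrose inverse, and $P_C$ is the metric projection onto $C$. The following fact is standard.

**Lemma 1.** *If $C$ is closed and convex and $z\in C$, then $\langle x-P_Cx,x-z\rangle\ge\|x-P_Cx\|^2$ for every $x$.*

**Definition 2.** Let $c:H\to\mathbb R$ be convex, with $\{c\le0\}\ne\emptyset$. A *relaxation* of $c$ at $x$ is a set

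$$\{z:\ c(x)+\langle\xi,z-x\rangle\le0\},\qquad \xi\in\partial c(x).$$

Every relaxation contains $\{c\le0\}$. If $c(x)>0$, the projection of $x$ onto it is $x-c(x)\xi/\|\xi\|^2$. In finite dimensions, $\partial c$ is bounded on bounded sets.

Let $\phi(s)=\exp s$ for $s\ge0$ and $\phi(s)=1+s$ for $s<0$.

**Lemma 3.** *Let $\Phi:H\to\mathbb R$ be convex and unbounded below. Then $c=\phi\circ\Phi$ is convex, and $c<0$ wherever $\Phi<-1$. If $\Phi$ is positive and differentiable at $x$, the relaxation $K$ of $c$ at $x$ is unique and*

$$x-P_Kx=\frac{\nabla\Phi(x)}{\|\nabla\Phi(x)\|^2}. \tag{4}$$

*Proof.* The function $\phi$ is convex and increasing, and $\nabla c(x)=c(x)\nabla\Phi(x)$ at such a point. ∎

## 3. Algorithm and Its Convergence

As in [10], let $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$ for real-valued convex functions $c_i,q_j$. Let $\Omega_1\subset H_1$ and $\Omega_2\subset H_2$ be auxiliary closed convex sets, and let $\Gamma$ be the set of solutions of (1) in $\Omega_1\times\Omega_2$. The problem is *consistent* if $\Gamma\ne\emptyset$. It is *strictly feasible* if all $c_i$ and $q_j$ are negative at some point of $\Gamma$.

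Fix positive weights with $\sum_i\alpha_i+\sum_j\beta_j=1$. Given $(x_k,y_k)$, let $C_{i,k}$ and $Q_{j,k}$ be relaxations of $c_i$ at $x_k$ and of $q_j$ at $y_k$. Define

$$\begin{aligned}a_k&=\sum_i\alpha_i\|x_k-P_{C_{i,k}}x_k\|^2,&u_k&=\sum_i\alpha_i(x_k-P_{C_{i,k}}x_k),\\ b_k&=\sum_j\beta_j\|y_k-P_{Q_{j,k}}y_k\|^2,&v_k&=\sum_j\beta_j(y_k-P_{Q_{j,k}}y_k).\end{aligned} \tag{5}$$

The *residual data* at step $k$ are

$$\omega_k=(a_k,b_k,u_k,v_k,w_k),\qquad w_k=Ax_k-By_k. \tag{6}$$

They determine the value and the partial gradients of the proximity function:

$$p_k=\tfrac12(a_k+b_k+\|w_k\|^2),\qquad g_k=u_k+A^Tw_k,\qquad h_k=v_k-B^Tw_k.$$

We use $p,g,h$ for the same functions of an arbitrary $\omega=(a,b,u,v,w)$. Put $L_A=\frac12+\|A\|^2$ and $L_B=\frac12+\|B\|^2$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\|u_k\|^2&\le a_k\textstyle\sum_i\alpha_i,&\|g_k\|^2&\le L_A(2a_k+\|w_k\|^2),\\ \|v_k\|^2&\le b_k\textstyle\sum_j\beta_j,&\|h_k\|^2&\le L_B(2b_k+\|w_k\|^2).\end{aligned} \tag{7}$$

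Our main tool shows that finitely many fixed constraints can produce a very wide range of residual sequences.

**Lemma 4.** *There is a constant $\chi\ge1$, depending only on $\dim H_1$, with the following property. Let $e\in H_1$ be a unit vector, $X=e^\perp$, and $0\ne\bar x\in X$. Assume that:*

*(i) the points $x_k\in X$ are distinct, and $x_k-\tau_k\bar x$ is bounded for some $\tau_k\to+\infty$;*

*(ii) $(a_k,u_k)\in(0,\infty)\times X$ and $\inf_k\langle u_k,\bar x\rangle>0$;*

*(iii) each pair $(a_k,u_k)$ either lies in a fixed finite set $\mathcal F\subset(0,\infty)\times X$, or satisfies $a_k=a^*$ and $\|u_k\|\le U$, where $a^*,U>0$ are fixed.*

*Let $\alpha$ be a rational number with*

$$\alpha>\sum_{(a,u)\in\mathcal F}\frac{\|u\|^2}{a}+\frac{\chi U^2}{a^*}. \tag{8}$$

*Then there are finitely many convex functions $c_i:H_1\to\mathbb R$, differentiable at every $x_k$, and positive rational weights with sum $\alpha$, for which (5) gives the prescribed $(a_k,u_k)$ for all $k$. Moreover, $c_i(-T\bar x)<0$ for all $i$ and all large $T$.*

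*Proof.* We may assume that every element of $\mathcal F$ occurs. Let $X_+=\{\nu\in X:\langle\nu,\bar x\rangle>0\}$. All simplices below have full dimension in $X$.

For each $(a,u)\in\mathcal F$, take a small simplex in $X_+$ with barycenter $u/a$. For the remaining pairs, fix a simplex $S\subset\overline{X_+}$ whose interior contains $\{\nu\in X_+:\|\nu\|\le1\}$. It can be chosen to depend, up to an isometry, only on the dimension. Let $\chi$ be one plus the sum of the squared norms of its vertices. Use the simplex $(U/a^*)S$, translated slightly in the direction $\bar x$ so that it lies in $X_+$. By (ii), the points $u_k/a_k$ assigned to each simplex lie in a compact subset of its interior.

List the vertices of all these simplices as $\nu_1,\dots,\nu_n$, and let $\bar\nu$ be their mean. Let $\ell_{ik}(z)$ be the barycentric coordinates of $z$ in the simplex assigned to $k$, extended by zero to the other vertices. If the small simplices and the translation are small enough, (8) gives

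$$\sum_{i=1}^n\sup_k\,a_k\ell_{ik}(u_k/a_k)\|\nu_i\|^2<\alpha.$$

Choose rational numbers $\alpha_i'$ with sum $\alpha$, each larger than the corresponding supremum.

Let $\psi(x)=\sqrt{1+\|x\|^2}$ on $X$. For small $\varepsilon>0$, define $z_k$, $\nu_{ik}$ and $\theta_{ik}$ by

$$(1-\varepsilon)z_k+\varepsilon\big(\bar\nu+\nabla\psi(x_k)\big)=\frac{u_k}{a_k},$$

$$\nu_{ik}=\nu_i+\varepsilon\nabla\psi(x_k),\qquad \theta_{ik}=a_k\Big((1-\varepsilon)\ell_{ik}(z_k)+\frac\varepsilon n\Big).$$

Then

$$\sum_i\theta_{ik}=a_k,\qquad \sum_i\theta_{ik}\nu_{ik}=u_k. \tag{9}$$

As $\varepsilon\to0$, we have $z_k\to u_k/a_k$ and $\nu_{ik}\to\nu_i$ uniformly in $k$. We can therefore fix $\varepsilon$ so that every $z_k$ lies in its simplex and

$$\inf_{i,k}\theta_{ik}>0,\qquad \theta_{ik}\|\nu_{ik}\|^2\le\alpha_i',\qquad \inf_{i,k}\langle\nu_{ik},\bar x\rangle>0.$$

The vectors

$$\nu_{ik}^\pm=\nu_{ik}\pm\big(\alpha_i'/\theta_{ik}-\|\nu_{ik}\|^2\big)^{1/2}e$$

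are bounded and satisfy $\|\nu_{ik}^\pm\|^2=\alpha_i'/\theta_{ik}$.

On $X$, put $F_i=\langle\nu_i,\cdot\rangle+\varepsilon\psi+F^0$. By (i), the constant $F^0$ can be chosen so that $F_i(x_k)\ge1$ for all $i,k$. Define on $H_1$

$$\Phi_i^\pm(x)=\sup_k\big\{F_i(x_k)+\langle\nu_{ik}^\pm,x-x_k\rangle\big\}.$$

These affine functions have bounded slopes, and their restrictions to $X$ are tangents of $F_i$. Hence $\Phi_i^\pm$ is finite and convex, and $\Phi_i^\pm(-T\bar x)\to-\infty$ as $T\to\infty$.

At $x_k$, the $k$th affine function exceeds the $j$th by

$$\varepsilon\Big(\psi(x_k)-\frac{1+\langle x_k,x_j\rangle}{\psi(x_j)}\Big).$$

This is positive for $j\ne k$. Its lower limit as $j\to\infty$ is at least $\varepsilon(\psi(x_k)-\|x_k\|)>0$. Thus $\Phi_i^\pm$ is positive and affine near $x_k$, with gradient $\nu_{ik}^\pm$.

Take the $2n$ functions $\phi\circ\Phi_i^\pm$, with weights $\alpha_i'/2$. By (4), their residuals at $x_k$ are $(\theta_{ik}/\alpha_i')\nu_{ik}^\pm$. The $i$th pair therefore contributes $\theta_{ik}$ to $a_k$ and $\theta_{ik}\nu_{ik}$ to $u_k$. The claim follows from (9). ∎

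We study the following scheme.

**Algorithm 5.** Choose $(x_0,y_0)\in\Omega_1\times\Omega_2$. If $p_k=0$, stop, since $(x_k,y_k)\in\Gamma$. Otherwise choose $\lambda_k,\mu_k>0$ and set

$$x_{k+1}=P_{\Omega_1}(x_k-\lambda_kg_k),\qquad y_{k+1}=P_{\Omega_2}(y_k-\mu_kh_k).$$

With (3), this is the algorithm of [10] without its final averaging step. When $\Omega_l=H_l$, averaging only multiplies both stepsizes by a common factor.

We say that a choice of stepsizes *fails for $(A,B)$* if there are a strictly feasible problem with these operators, with $\Omega_l=H_l$ and equal weights, and a starting point for which

$$\|x_k\|\to\infty,\qquad \|y_k\|\to\infty,\qquad \inf_kp_k>0.$$

We also require every constraint function to be differentiable at every iterate, so failure never depends on a choice of subgradients.

**Lemma 6.** *Let $(x^*,y^*)\in\Gamma$, and put*

$$X_k=\|x_k-x^*\|^2,\quad Y_k=\|y_k-y^*\|^2,\quad S_k=\|A(x_k-x^*)\|^2-\|B(y_k-y^*)\|^2.$$

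*Then*

$$\begin{aligned}X_{k+1}&\le X_k-\lambda_kS_k-\lambda_k\big(2a_k+\|w_k\|^2-\lambda_k\|g_k\|^2\big),\\ Y_{k+1}&\le Y_k+\mu_kS_k-\mu_k\big(2b_k+\|w_k\|^2-\mu_k\|h_k\|^2\big).\end{aligned} \tag{10}$$

*Suppose also that there are $\gamma>0$ and numbers $\pi_k,\pi_k'$ in a compact subset of $(0,\infty)$ such that $V_k=\pi_kX_k+\pi_k'Y_k$ satisfies $V_{k+1}\le V_k-\gamma p_k$ for every point of $\Gamma$. Then the iterates converge to a point of $\Gamma$.*

*Proof.* Lemma 1 gives

$$2\langle g_k,x_k-x^*\rangle\ge2a_k+\|w_k\|^2+S_k,\qquad 2\langle h_k,y_k-y^*\rangle\ge2b_k+\|w_k\|^2-S_k.$$

Since projections are nonexpansive, (10) follows.

Under the additional hypothesis, the iterates are bounded and $p_k\to0$. The subgradients $\xi_{i,k}$ defining $C_{i,k}$ are then bounded, and

$$c_i(x_k)\le\|\xi_{i,k}\|\,\|x_k-P_{C_{i,k}}x_k\|\to0.$$

The same holds for $q_j$, so every cluster point lies in $\Gamma$. Take such a point as $(x^*,y^*)$. The monotone sequence $V_k$ then tends to zero. ∎

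We first record a s ufficient condition for convergence.

**Theorem 7.** *Let the problem be consistent, $0<\sigma<1$, and $\rho_k=\lambda_k/\mu_k$. Assume that*

$$\inf_k\lambda_k>0,\qquad \lambda_k\|g_k\|^2+\mu_k\|h_k\|^2\le4\sigma p_k,\qquad \sum_k\Big|\log\frac{\rho_{k+1}}{\rho_k}\Big|<\infty.$$

*Then Algorithm 5 converges to a point of $\Gamma$. In particular, for any $\lambda_{-1},\mu_{-1}>0$, it converges with*

$$\lambda_k=\min\Big\{\lambda_{k-1},\,\sigma\frac{2a_k+\|w_k\|^2}{\|g_k\|^2}\Big\},\qquad \mu_k=\min\Big\{\mu_{k-1},\,\sigma\frac{2b_k+\|w_k\|^2}{\|h_k\|^2}\Big\}, \tag{11}$$

*where a fraction with zero denominator is read as $+\infty$.*

*Proof.* Put $\pi_k=\exp(-\sum_{j<k}|\log(\rho_{j+1}/\rho_j)|)$ and $\pi_k'=\rho_k\pi_k$. Both sequences are nonincreasing with positive limits. By (10),

$$V_{k+1}\le\pi_k(X_{k+1}+\rho_kY_{k+1})\le V_k-4(1-\sigma)\pi_k\lambda_kp_k,$$

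so Lemma 6 applies. The sequences (11) satisfy the second hypothesis by definition. They are nonincreasing and, by (7), bounded away from zero, which gives the other two. ∎

Next we show what happens when the ratio keeps changing. Let $A\bar x=B\bar y=\bar w$ and $s_k=\langle\bar w,w_k\rangle$. The coupling terms change $\langle\bar x,x_k\rangle$ by $-\lambda_ks_k$ and $\langle\bar y,y_k\rangle$ by $\mu_ks_k$. Two steps with different ratios can therefore increase both quantities, even though the constraints act to decrease them. The argument is simplest for prescribed stepsizes.

**Theorem 8.** *Assume that $W\ne\{0\}$ and that $\ker A$ and $\ker B$ have dimension at least two. Let $\lambda_k,\mu_k$ be prescribed sequences in a compact subset of $(0,\infty)$. Suppose there are $N$ and $\delta>0$ such that every block $jN\le k<(j+1)N$ contains two indices whose ratios $\lambda_k/\mu_k$ differ by at least $\delta$. Then these stepsizes fail for $(A,B)$.*

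*Proof.* In each block, choose numbers $s_k$, supported on those two indices, with $\sum\lambda_ks_k=-1$ and $\sum\mu_ks_k=1$. The determinants of these systems are bounded away from zero, so $\{s_k\}$ is bounded.

Take a unit vector $\bar w\in W$ and orthonormal pairs $e_1,e_2\in\ker A$ and $f_1,f_2\in\ker B$. Put

$$\bar x=A^\dagger\bar w+e_1,\qquad \bar y=B^\dagger\bar w+f_1,\qquad (\hat x_k,\hat y_k)=s_kG^\dagger\bar w.$$

Define bounded sequences $\theta_k,\theta_k'$ by

$$\langle\bar x,\hat x_k\rangle+\theta_k=-\sum_{j<k}\Big(\lambda_js_j+\frac1N\Big),\qquad \langle\bar y,\hat y_k\rangle+\theta_k'=\sum_{j<k}\Big(\mu_js_j-\frac1N\Big).$$

Let $x_k=\hat x_k+\theta_ke_1+k\tau\bar x$ and $y_k=\hat y_k+\theta_k'f_1+k\tau\bar y$. Then $w_k=s_k\bar w$. These points follow Algorithm 5 provided that

$$u_k=\frac{x_k-x_{k+1}}{\lambda_k}-A^Tw_k,\qquad v_k=\frac{y_k-y_{k+1}}{\mu_k}+B^Tw_k. \tag{12}$$

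The vectors (12) are bounded, and

$$\langle u_k,\bar x\rangle=\frac{1/N-\tau\|\bar x\|^2}{\lambda_k},\qquad \langle v_k,\bar y\rangle=\frac{1/N-\tau\|\bar y\|^2}{\mu_k}.$$

Choose $\tau>0$ so small that both numerators are positive. By avoiding countably many values of $\tau$, we also make the $x_k$ distinct and the $y_k$ distinct.

Apply Lemma 4 in both spaces, with $e=e_2$ and $e=f_2$, respectively, $\mathcal F=\emptyset$, $\alpha=1/2$, and $a_k=b_k=a^*$ large. The point $-T(\bar x,\bar y)$ is strictly feasible for large $T$. The weights are rational, so repeating constraints makes them equal without changing (5). ∎

We now let the stepsizes react to the residuals. Put $E(\omega)=\|u\|^2/a+\|v\|^2/b$ and

$$\mathcal U=\{\omega:\ a,b>0,\ E(\omega)<1,\ \text{and }u,v,A^Tw,B^Tw,g,h\text{ are nonzero}\}. \tag{13}$$

This set is open. If $A$ and $B$ are nonzero, then by (7) its closure contains all data that the algorithm can produce.

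A *self-adaptive rule* is a pair of positive functions $\Lambda_1,\Lambda_2$ of the data, continuous on $\mathcal U$. It prescribes $\lambda_k=\Lambda_1(\omega_k)$ and $\mu_k=\Lambda_2(\omega_k)$. The functions may depend on $A$ and $B$ in any way, and need not be bounded or homogeneous. Our main result is the following.

**Theorem 9.** *Assume that*

$$\dim\ker A\ge5,\qquad \dim\ker B\ge5,\qquad \dim W\ge6. \tag{14}$$

*If $\Lambda_1/\Lambda_2$ is not constant on $\mathcal U$, the self-adaptive rule $(\Lambda_1,\Lambda_2)$ fails for $(A,B)$.*

*Proof.* We build a trajectory that returns periodically to two data with different ratios.

*Step 1: the two data.* Take two points of $\mathcal U$ with different ratios, and a third at which $E$ is very small. The third ratio differs from at least one of the first two. Hence there are $\omega^1,\omega^2\in\mathcal U$ with different ratios and

$$E(\omega^1)+E(\omega^2)<1.$$

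These conditions are open, and $(a,b,g,h,w)$ are linear coordinates for the data. After a small perturbation, we may therefore assume that:

- the projections of $g^1,g^2$ onto $\ker A$ are linearly independent, and so are those of $h^1,h^2$ onto $\ker B$;
- the projections of $w^1,w^2,Ag^1,Ag^2,Bh^1,Bh^2$ onto $W$ are linearly independent.

Each property holds on an open dense set, by (14) and because $P_W$, $P_WA$ and $P_WB$ map onto $W$.

For $l=1,2$, let $\lambda^l,\mu^l$ be the stepsizes at $\omega^l$, and put

$$w^l_+=w^l-\lambda^lAg^l+\mu^lBh^l.$$

The projections of $w^1,w^2,w^1_+,w^2_+$ onto $W$ are linearly independent. Since the ratios differ, there are $s^1,s^2$ with

$$\lambda^1s^1+\lambda^2s^2=-2,\qquad \mu^1s^1+\mu^2s^2=2. \tag{15}$$

Choose orthonormal vectors $e_1,e_2,e_3\in\ker A$ orthogonal to $g^1,g^2$, and hence to $u^1,u^2$. Choose $f_1,f_2,f_3\in\ker B$ in the same way for $h^1,h^2$.

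*Step 2: data for the connecting steps.* Let $\mathcal W$ be a compact neighborhood of the segments $[w^1_+,w^2]$ and $[w^2_+,w^1]$ on which $P_Ww\ne0$. On $\mathcal W$, both $A^Tw$ and $B^Tw$ are nonzero. Put

$$U=2+(\|A\|+\|B\|)\max_{w\in\mathcal W}\|w\|.$$

Let $\chi$ be the larger of the constants of Lemma 4 for $H_1$ and $H_2$. Fix $a^*$ with

$$E(\omega^1)+E(\omega^2)+2\chi U^2/a^*<1. \tag{16}$$

Let $\mathcal K$ consist of the data with

$$a=b=a^*,\qquad w\in\mathcal W,\qquad \operatorname{dist}(g,\{\pm e_2\})\le\tfrac12,\qquad \operatorname{dist}(h,\{\pm f_2\})\le\tfrac12.$$

On $\mathcal K$ we have $\|u\|,\|v\|\le U$ and $|\langle u,e_2\rangle|,|\langle v,f_2\rangle|\ge\frac12$. Thus $\mathcal K$ is a compact subset of $\mathcal U$. Both $\Lambda_1$ and $\Lambda_2$ map it into some interval $[m,M]\subset(0,\infty)$.

*Step 3: a closed polygon.* The four equations

$$\langle\bar w,w^l\rangle=s^l,\qquad \langle\bar w,w^l_+\rangle=0\qquad(l=1,2)$$

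have solutions $\bar w\in W$ of arbitrarily large norm. Put $\tilde w^l=w^l-s^l\bar w/\|\bar w\|^2$, which is orthogonal to $\bar w$, and define

$$z^l=G^\dagger w^l,\qquad \tilde z^l=G^\dagger\tilde w^l,\qquad z^l_+=z^l-(\lambda^lg^l,\mu^lh^l).$$

Take $\|\bar w\|$ so large that $\|z^l-\tilde z^l\|\le m/4$ and the segments $[w^1_+,\tilde w^2]$ and $[w^2_+,\tilde w^1]$ lie in $\mathcal W$. Consider the polygon

$$z^1\to z^1_+\rightsquigarrow\tilde z^2\to z^2\to z^2_+\rightsquigarrow\tilde z^1\to z^1,$$

where $\rightsquigarrow$ is a segment divided into pieces of length at most $m/4$.

Its vertices form a periodic sequence $(\hat x_k,\hat y_k)$, say of period $N$. All $\hat x_k$ are orthogonal to $e_1,e_2,e_3$, and all $\hat y_k$ to $f_1,f_2,f_3$. Call $k$ *special* if it corresponds to one of the arrows $z^l\to z^l_+$, and *ordinary* otherwise. Put $w_k=A\hat x_k-B\hat y_k$. For ordinary $k$,

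$$w_k\in\mathcal W,\qquad \langle\bar w,w_k\rangle=0,\qquad \|(\hat x_{k+1},\hat y_{k+1})-(\hat x_k,\hat y_k)\|\le m/4. \tag{17}$$

*Step 4: the direction of escape.* By the first independence property in Step 1, there are $x'\perp e_1,e_2,e_3$ and $y'\perp f_1,f_2,f_3$ with

$$Ax'=By'=\bar w,\qquad \langle x',u^l\rangle=\frac1{\lambda^1+\lambda^2},\qquad \langle y',v^l\rangle=\frac1{\mu^1+\mu^2}\qquad(l=1,2). \tag{18}$$

By (15), the two special steps of a period increase $\langle x',\hat x_k\rangle$ by a total of $1$. They also increase $\langle y',\hat y_k\rangle$ by $1$.

Let $\gamma=1/(N-2)$, $\bar x=x'+Re_1$ and $\bar y=y'+Rf_1$, where $R>0$. Set $\theta_0=0$, keep $\theta_k$ unchanged at special steps, and at ordinary steps put

$$\theta_{k+1}-\theta_k=-\frac{\gamma+\langle x',\hat x_{k+1}-\hat x_k\rangle}{R}.$$

These increments sum to zero over a period, so $\theta_k$ is periodic. Define $\theta_k'$ in the same way from $y'$ and $\hat y_k$. Fix $R$ so large that all increments have absolute value at most $m/8$.

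For ordinary $k$, let

$$d_k=\hat x_{k+1}-\hat x_k+(\theta_{k+1}-\theta_k)e_1+\tau\bar x,$$

and define $d_k'\in H_2$ likewise, with the same $\tau$. Then $\langle\bar x,d_k\rangle=-\gamma+\tau\|\bar x\|^2$, and similarly for $d_k'$. For all small $\tau>0$,

$$\|d_k\|,\|d_k'\|\le m/2,\qquad \langle\bar x,d_k\rangle,\ \langle\bar y,d_k'\rangle\le-\gamma/2. \tag{19}$$

*Step 5: a trajectory that obeys the rule.* Let $o_k$ count the ordinary indices below $k$. We construct

$$x_k=\hat x_k+\theta_ke_1+\zeta_ke_2+\tau o_k\bar x,\qquad y_k=\hat y_k+\theta_k'f_1+\zeta_k'f_2+\tau o_k\bar y, \tag{20}$$

starting from $\zeta_0=\zeta_0'=0$. Whatever $\zeta_k$ and $\zeta_k'$ are, $Ax_k-By_k=w_k$.

At a special index, take the corresponding datum $\omega_k=\omega^l$ and leave $\zeta_k,\zeta_k'$ unchanged.

At an ordinary index, let $\epsilon_k,\epsilon_k'$ be the signs of $\zeta_k,\zeta_k'$, with $\operatorname{sign}0=1$. For $(\lambda,\mu)\in[m,M]^2$, consider the datum

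$$a=b=a^*,\qquad w=w_k,\qquad g=\epsilon_ke_2-d_k/\lambda,\qquad h=\epsilon_k'f_2-d_k'/\mu.$$

It lies in $\mathcal K$ by (17) and (19). Evaluating $(\Lambda_1,\Lambda_2)$ at it thus defines a continuous self-map of $[m,M]^2$. By Brouwer's theorem, this map has a fixed point $(\lambda_k,\mu_k)$. Let $\omega_k$ be the corresponding datum, and set

$$\zeta_{k+1}=\zeta_k-\epsilon_k\lambda_k,\qquad \zeta_{k+1}'=\zeta_k'-\epsilon_k'\mu_k.$$

Then $|\zeta_k|,|\zeta_k'|\le M$ for all $k$. At every index, special or ordinary,

$$x_{k+1}=x_k-\Lambda_1(\omega_k)g_k,\qquad y_{k+1}=y_k-\Lambda_2(\omega_k)h_k. \tag{21}$$

*Step 6: the constraints.* We check the hypotheses of Lemma 4 in $H_1$, with $e=e_3$. The check in $H_2$ is the same.

The vectors $x_k$, $u_k$ and $\bar x$ are orthogonal to $e_3$, and $x_k-\tau o_k\bar x$ is bounded. At special indices, $\langle u_k,\bar x\rangle$ is the positive number in (18). At ordinary indices, (17) and (19) give

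$$\langle u_k,\bar x\rangle=\langle g_k,\bar x\rangle-\langle w_k,\bar w\rangle\ge\frac{\gamma}{2M}.$$

It remains to make the points distinct. Suppose $j<k$. If $o_j=o_k$, then $j$ is special and $k=j+1$, so $x_j\ne x_k$ because $g^l\ne0$. If $o_j\ne o_k$, project the equation $x_j=x_k$ onto $e_2^\perp$. By (20), the projected equation holds for at most one $\tau$. We choose $\tau$ in Step 4 outside these countably many values, and outside the corresponding values for $H_2$.

By (16), there is a rational $\alpha\in(0,1)$ such that (8) holds with $\alpha$ in $H_1$ and with $1-\alpha$ in $H_2$, where $\mathcal F$ consists of the two special pairs. Lemma 4 gives constraints that produce exactly the data $\omega_k$ at $(x_k,y_k)$. Repeating constraints makes the weights equal, and $-T(\bar x,\bar y)$ is strictly feasible for large $T$.

By (21), the sequence (20) is generated by Algorithm 5. Both components tend to infinity, and $2p_k\ge\min\{a^1,a^2,a^*\}>0$. ∎

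Condition (14) holds, for example, for matrices of full row rank with the two larger sizes tested in [10, Example 10]. The first consequence of Theorem 9 characterizes the stepsize (3).

**Corollary 10.** *Assume (14), and let $0<\sigma_1\le\sigma_2<1$. Let $\Lambda_1,\Lambda_2$ be positive and continuous on $\{\omega\in\overline{\mathcal U}:(g,h)\ne0\}$, with*

$$4\sigma_1p\le\Lambda_1\|g\|^2+\Lambda_2\|h\|^2\le4\sigma_2p.$$

*Then Algorithm 5 converges on every consistent problem with operators $A,B$ if and only if*

$$\Lambda_1=\frac{4\sigma(\omega)\,p}{\|g\|^2+\|h\|^2/\rho},\qquad \Lambda_2=\frac{\Lambda_1}{\rho} \tag{22}$$

*for a constant $\rho>0$ and a function $\sigma$ with values in $[\sigma_1,\sigma_2]$.*

Formula (22) is (3) for the norm $(\|x\|^2+\rho\|y\|^2)^{1/2}$.

*Proof.* Convergence forces a constant ratio, by Theorem 9 and continuity. This gives (22). Conversely, on a consistent problem, the first two inequalities in the proof of Lemma 6 show that $p_k>0$ implies $(g_k,h_k)\ne0$. By (7) and (22), $\lambda_k\ge\sigma_1/\max\{L_A,L_B/\rho\}$. Theorem 7 now applies. ∎

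The second consequence shows that the memory in (11) cannot be replaced by any continuous formula in the current local data.

**Corollary 11.** *Let $\dim H_3\ge6$ and $\dim H_1,\dim H_2\ge\dim H_3+5$. Suppose that*

$$\lambda_k=\Lambda_1(a_k,u_k,w_k,A^Tw_k),\qquad \mu_k=\Lambda_2(b_k,v_k,w_k,-B^Tw_k),$$

*where the positive functions $\Lambda_l(a,u,w,d)$ are the same for all operators. Assume that they are continuous on the set where $\|u\|^2\le a$ and $w,d,u+d$ are nonzero. Then Algorithm 5 does not converge on some strictly feasible problem.*

*Proof.* Suppose that it always converges. Every pair of surjective operators satisfies (14), so the ratio on $\mathcal U$ is a constant $\rho(A,B)$. Letting $a,b,u,v\to0$ within $\mathcal U$, we obtain

$$\Lambda_1(0,0,w,A^Tw)=\rho(A,B)\,\Lambda_2(0,0,w,-B^Tw)\qquad(w\ne0). \tag{23}$$

Thus $\rho(A_1,B)=\rho(A_2,B)$ whenever $A_1^T$ and $A_2^T$ agree at a nonzero vector.

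Given any surjective $A_1,A_2$, choose independent $w,w'$ for which $A_1^Tw$ and $A_2^Tw'$ are independent. Some injective $A_3^T$ agrees with $A_1^T$ at $w$ and with $A_2^T$ at $w'$. Hence $\rho$ does not depend on $A$. By symmetry, it does not depend on $B$.

Both sides of (23) therefore equal a continuous function $\ell(w)>0$ that is independent of the operators. The odd function $\ell(w)-\ell(-w)$ vanishes at some unit vector $w_0$. Choose operators with

$$AA^T=BB^T=\kappa I,\qquad \kappa\,\ell(w_0)(1+1/\rho)=2.$$

Take $c_1=q_1\equiv-1$, $\Omega_l=H_l$, and a starting point with residual $w_0$. Then $w_{k+1}=-w_k$ for all $k$, a contradiction. ∎

Finally, we drop the dimension conditions and determine which operators tolerate independent stepsizes.

**Theorem 12.** *Let $0<\lambda_*<1/L_A$ and $0<\mu_*<1/L_B$. The following are equivalent.*

*(i) There is $\delta>0$ such that Algorithm 5 converges to a solution of every consistent problem with operators $A,B$, whenever $|\lambda_k-\lambda_*|\le\delta$ and $|\mu_k-\mu_*|\le\delta$ for all $k$.*

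*(ii) There are $\kappa_A\in[0,\|A\|^2]$ and $\kappa_B\in[0,\|B\|^2]$ such that*

$$Ax=By\quad\Longrightarrow\quad A^TAx=\kappa_Ax\ \text{ and }\ B^TBy=\kappa_By.$$

*If (ii) is false, then for every $\delta>0$ some stepsizes of period two within $\delta$ of $(\lambda_*,\mu_*)$ fail for $(A,B)$, with $t=r=1$ and from a nonempty open set of starting points.*

For $B=I$, condition (ii) says that $A$ is a scalar multiple of an isometry.

*Proof.* Assume (ii). The symmetric operator of the quadratic form

$$F(x,y)=\|Ax\|^2-\kappa_A\|x\|^2-\|By\|^2+\kappa_B\|y\|^2$$

vanishes on $\ker G$. Hence $|F(z)|\le K_0\|Gz\|^2$ for some constant $K_0$. In Lemma 6, we therefore have

$$S_k=\kappa_AX_k-\kappa_BY_k+F_k,\qquad |F_k|\le2K_0p_k. \tag{24}$$

Put $\epsilon_k=\lambda_k/\lambda_*-\mu_k/\mu_*$ and $m_k=1-\kappa_A\lambda_k-\kappa_B\mu_k$. If $\kappa_A=\kappa_B=0$, let $\theta_k=0$. Otherwise $|m_k|$ is bounded by a constant below one, uniformly for small $\delta$, and we let

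$$\theta_k=-\sum_{j\ge k}m_k\cdots m_{j-1}\epsilon_j,\qquad\text{so that}\qquad\theta_k=m_k\theta_{k+1}-\epsilon_k.$$

In both cases, define

$$\pi_k=\frac1{\lambda_*}+\kappa_A\theta_k,\qquad \pi_k'=\frac1{\mu_*}-\kappa_B\theta_k,\qquad \gamma_k=\pi_{k+1}\lambda_k-\pi_{k+1}'\mu_k.$$

Then $\theta_k,\gamma_k=O(\delta)$ uniformly in $k$, and

$$\pi_k=\pi_{k+1}-\kappa_A\gamma_k,\qquad \pi_k'=\pi_{k+1}'+\kappa_B\gamma_k. \tag{25}$$

Fix $\sigma$ with $\max\{\lambda_*L_A,\mu_*L_B\}<\sigma<1$. For small $\delta$, we have

$$\lambda_kL_A,\ \mu_kL_B\le\sigma,\qquad \pi_{k+1}\lambda_k,\ \pi_{k+1}'\mu_k\ge\tfrac12,\qquad 2K_0|\gamma_k|\le1-\sigma.$$

Multiply the inequalities (10) by $\pi_{k+1}$ and $\pi_{k+1}'$ and add them. By (7), (24) and (25),

$$V_{k+1}\le V_k-\gamma_kF_k-2(1-\sigma)p_k\le V_k-(1-\sigma)p_k.$$

Lemma 6 gives (i).

Now assume that (ii) is false. If every nonzero vector of a subspace is an eigenvector of an operator, they all share one eigenvalue. Hence there are $\bar x,\bar y$ with $A\bar x=B\bar y=\bar w$ such that $A^T\bar w\notin\mathbb R\bar x$ or $B^T\bar w\notin\mathbb R\bar y$. In particular $\bar w\ne0$, and the functional $s(z)=\langle\bar w,Gz\rangle$ does not vanish on $Z=\bar x^\perp\times\bar y^\perp$.

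The operator $K=\operatorname{diag}(2I/\lambda_*,2I/\mu_*)-G^TG$ is positive definite. For $\hat z=(\hat x,\hat y)$, the condition $K\hat z\in Z$ reads

$$2\langle\bar x,\hat x\rangle=\lambda_*s(\hat z),\qquad 2\langle\bar y,\hat y\rangle=-\mu_*s(\hat z).$$

If $s$ vanished on $K^{-1}Z$, then $K^{-1}Z\subset Z$. Equality would follow by dimension, which is impossible.

By linearity, and after exchanging the two sides if necessary, there is therefore $\hat u\perp\bar x$ such that $\hat z=K^{-1}(\hat u,0)$ has $s(\hat z)\ne0$. It follows that

$$\langle\bar x,\hat x\rangle\ne0,\qquad \langle\hat u,\hat x\rangle=\langle K\hat z,\hat z\rangle>0. \tag{26}$$

Replace $\bar y$ by $B^\dagger\bar w$, and choose $y'$ with $\mu_*B^TBy'=-\bar y$. Set

$$x_k=(-1)^k\hat x+k\tau\bar x,\qquad y_k=(-1)^k\hat y+k\tau\bar y+\tau y'.$$

Then $w_k=(-1)^kG\hat z-\tau By'$. Since the second component of $K\hat z$ is zero, $y_{k+1}=y_k+\mu_*B^Tw_k$. This is the required update for $q_1\equiv-1$ and $\mu_k=\mu_*$.

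For $\lambda_k$ of period two, define $u_k$ by (12). It also has period two. Consider the equations

$$\langle u_k,\bar x\rangle=\tau\|u_k\|^2,\qquad k=0,1.$$

At $\tau=0$, they reduce to $2(-1)^k\langle\hat x,\bar x\rangle(1/\lambda_k-1/\lambda_*)=0$. By (26) and the implicit function theorem, they have solutions for small $\tau>0$, with $\lambda_k\to\lambda_*$ and $u_k\to(-1)^k\hat u$ as $\tau\to0$.

Put $\nu_k=u_k/(2\|u_k\|^2)$. Then $\langle\nu_0,\bar x\rangle=\langle\nu_1,\bar x\rangle=\tau/2$, so

$$\langle\nu_0-\nu_1,x_k\rangle=(-1)^k\langle\nu_0-\nu_1,\hat x\rangle.$$

The last inner product is positive for small $\tau$, by (26). Define

$$\Phi=\max\{\langle\nu_0,\cdot\rangle,\langle\nu_1,\cdot\rangle\}+F^0.$$

For a large constant $F^0$, this function is positive and affine, with gradient $\nu_k$, on a ball of fixed radius around each $x_k$.

Take $c_1=\phi\circ\Phi$ and $\alpha_1=\beta_1=1/2$. By (4), the weighted residual equals $u_k$ throughout the $k$th ball. The point $-T(\bar x,\bar y)$ is strictly feasible for large $T$, so the stepsizes fail.

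Now perturb the starting point. While the perturbed $x$-iterates stay in these balls, the difference $\Delta_k$ between the trajectories satisfies

$$\Delta_{k+1}=\Delta_k-D_kG^TG\Delta_k,\qquad D_k=\operatorname{diag}(\lambda_kI,\mu_*I).$$

The two symmetric operators $GD_kG^T=\lambda_kAA^T+\mu_*BB^T$ have spectra in $(0,2)$. Thus $\|G\Delta_k\|$ decreases geometrically, and $\sup_k\|\Delta_k\|$ is at most a constant times $\|\Delta_0\|$. Every sufficiently small perturbation therefore stays in the balls and diverges. ∎

**Remark 13.** Theorem 9 produces one divergent trajectory, with constraints adapted to the rule. It does not assert divergence for typical problems. It also does not cover rules that use past iterations or inspect the individual terms of (5).

## 4. Numerical Examples

Both examples are computed in exact arithmetic.

**Example 14.** Remove the minima from (11). This gives the natural way to split (3) between the agents:

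$$\lambda_k=\sigma\frac{2a_k+\|w_k\|^2}{\|g_k\|^2},\qquad \mu_k=\sigma\frac{2b_k+\|w_k\|^2}{\|h_k\|^2}.$$

Like (3), it satisfies $\lambda_k\|g_k\|^2+\mu_k\|h_k\|^2=4\sigma p_k$. Take $\sigma=1/4$, the limiting value in the experiments of [10]. Let $H_1=H_2=\mathbb R$, $A=(3,1)^T$ and $B=(1,1)^T$, with no constraints.

*Table 1: The first iterates in Example 14.*

| $k$ | $(x_k,y_k)$ | $w_k$ | $(g_k,h_k)$ | $(\lambda_k,\mu_k)$ |
|---|---|---|---|---|
| 0 | $(4,12)$ | $(0,-8)$ | $(-8,8)$ | $(1/4,1/4)$ |
| 1 | $(6,10)$ | $(8,-4)$ | $(20,-4)$ | $(1/20,5/4)$ |
| 2 | $(5,15)$ | $(0,-10)$ | $(-10,10)$ | $(1/4,1/4)$ |

By homogeneity, $(x_{2k},y_{2k})=(5/4)^k(4,12)$. With the minima restored, Theorem 7 gives convergence to the solution $(0,0)$.

**Example 15.** Fluctuating stepsizes can also make the alternating scheme (2) diverge. Take

$$A=(1\ \ 0),\qquad B=1,\qquad Q=\mathbb R,\qquad c(x)=\max\{4x^{(1)}-3x^{(2)},\,4x^{(2)}-3x^{(1)}\}.$$

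The point $x=(-1,-1)$, $y=-1$ is strictly feasible. Let $\lambda_k=\mu_k=0.1$ for even $k$ and $\lambda_k=\mu_k=0.9$ for odd $k$. These values lie below $\min\{\|A\|^{-2},\|B\|^{-2}\}=1$. Here it is the staggered ratio $\lambda_{k+1}/\mu_k$ that oscillates.

Suppose that $x_k=s_k(4,3)/5$ for even $k$, or $x_k=s_k(3,4)/5$ for odd $k$, and that $0<y_k\le s_k$. At the point to be projected, the linear function defining $C_k$ equals $1.4s_k-0.4w_k$ or $1.4s_k+2.7w_k$, respectively. Both values are positive. The projection therefore lies on the other ray, and

$$\begin{aligned}s_{k+1}&=0.912s_k+0.06y_k,&y_{k+1}&=0.9y_k+0.06s_{k+1}&&(k\text{ even}),\\ s_{k+1}&=0.528s_k+0.72y_k,&y_{k+1}&=0.1y_k+0.72s_{k+1}&&(k\text{ odd}).\end{aligned}$$

Both maps preserve $0<y\le s$. From $(s_0,y_0)=(25,20)$ we obtain

$$(s_2,y_2)=(26.6688,\ 21.145536)\ge1.05\,(s_0,y_0).$$

All coefficients are nonnegative, so $(s_{2k},y_{2k})\ge1.05^k(25,20)$ for every $k$.
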